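# Feasible-Side Emulation of Arbitrary Real-Time Optimization Algorithms on Smooth Plants with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Real-time optimization (RTO) algorithms are easier to design when they may test infeasible inputs, and safeguards that forbid such tests usually change their behavior. We show that this conflict can be removed for all algorithms at once.

The plant has $n$ inputs and is of class $C^k$, $k\ge2$, with known derivative bounds. Its unknown feasible set is bounded and connected and satisfies a quantitative constraint qualification. One strictly feasible point is given, and only function values with Gaussian noise are measured.

We construct a supervisor that, with probability $1-\delta$, never applies an infeasible input. The entire data record of the supervised algorithm is nevertheless within total variation $\delta$ of an unrestricted run on a *twin plant*, a $C^k$ plant with the same feasible set and the same values on it. Guarantees about the optimization problem that hold over the smoothness class therefore carry over to hard constraints.

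Two thresholds are shown to be sharp. Almost-sure guarantees on the *true* plant can be preserved for all algorithms whose $t$-th target lies within $\bar d_t$ of the feasible set if and only if $\sum_t\bar d_t^{2k}<\infty$. Serving $T$ iterations of an arbitrary algorithm takes $O(T)$ experiments if $n-1<2k(k-1)$, and no supervisor achieves this if $n-1>2k(k-1)$. In every dimension, $(1+o(1))T$ experiments suffice if the targets converge to a feasible point at a rate $t^{-a}$ with $a>1/(2k)$. The constants grow rapidly with $n$ and $k$.

## 1. Real-Time Optimization under Hard Constraints: Problem Structure and Open Questions

An operator who tunes a process by experiment faces the problem

$$
\underset{u\in\mathbb R^n}{\text{minimize}}\ \ \phi(u)\qquad\text{subject to}\quad g_j(u)\le0,\quad j=1,\dots,m,
\tag{1}
$$

in which all functions are unknown. We call $f=(\phi,g_1,\dots,g_m)$ the *plant* and write

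$$
G=\max_j g_j,\qquad \mathcal F=\{G\le0\},\qquad d(x)=\operatorname{dist}(x,\mathcal F).
$$

An experiment at $u$ returns $f(u)$ plus noise. An *RTO algorithm* is any measurable, possibly randomized, rule

$$
x_t=\Gamma(x_1,y_1,\dots,x_{t-1},y_{t-1})
$$

that proposes a target $x_t$ and then receives a measurement $y_t$. The infinite sequence $(x_t,y_t)_{t\ge1}$ is its *record*. We denote by $P_f$ the law of the record when every target, feasible or not, is applied to the plant.

When the constraints are hard, targets cannot be applied unchecked. Bunin, François and Bonvin (2013a) proposed a safeguard that fits any algorithm. It projects each target onto a local feasible descent set and shortens the step using Lipschitz constants. With exact gradients and measurements, the iterates are feasible and reach an approximate Karush-Kuhn-Tucker (KKT) point. Their paper ends with two questions:

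- How much does enforcing such conditions slow an algorithm that would have done well without them?
- Can the guarantees be obtained from the imperfect information available on a real plant?

We study both questions for the feasibility requirement and for a general safeguard. A *supervisor* receives $x_t$, performs finitely many experiments of its own choice, and returns a vector $y_t$ to the algorithm. The law of the resulting record is denoted by $Q_f$. The supervisor is *$\delta$-feasible* if, for every admissible plant and every algorithm, all of its experiments are feasible with probability at least $1-\delta$.

A plant is admissible if it satisfies the following assumptions, with $k\ge2$, $M\ge1$ and $0<\rho\le1$.

- **A1:** Each component of $f$ is $C^k$ on $\mathbb R^n$. Its values and its derivatives up to order $k$ are bounded in norm by $M$.
- **A2:** $\mathcal F$ is connected and lies in the ball $B(u_0,R)$, and $G(u_0)\le-\rho$.
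- **A3:** For each $u\in\mathcal F$ there is a unit vector $v$ with $\nabla g_j(u)^Tv\le-\rho$ for all $j$ such that $g_j(u)\ge-\rho$.
- **A4:** The noise vectors are independent and $\mathcal N(0,\Sigma)$, with $0\prec\underline\sigma^2I\preceq\Sigma\preceq\overline\sigma^2I$.

A3 is a quantitative Mangasarian-Fromovitz condition. The supervisor knows $u_0$ and the constants in A1–A4. It has no model, no gradients and no further knowledge of $\Sigma$. No convexity is assumed.

The main contribution is a $\delta$-feasible supervisor under which every algorithm behaves as if it were experimenting without restriction on a smooth plant that poses the same problem (1) (Theorems 2–4). Theorem 5 bounds the additional experiments and the economic loss. Theorems 6 and 7 show that the two thresholds stated in the abstract apply to every supervisor.

The supervisor preserves what the algorithm does. Unlike the conditions of Bunin et al., it does not make a poor algorithm converge, and it does not enforce monotonic cost decrease.

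Section 2 collects the tools. Section 3 constructs the supervisor and proves feasibility. Section 4 shows what is preserved and at what cost, Section 5 gives the converse results, and Section 6 concludes.

## 2. Mathematical Preliminaries

Throughout, $C$ denotes positive constants that depend only on $n$, $m$ and the constants in A1–A4. We fix $\delta\in(0,1/2)$. The notation $\tilde O$ hides such constants, factors depending on $\delta$, and powers of the logarithm. Total variation distance is written $\mathrm{TV}$, and all ties are broken by fixed rules.

Set $\Lambda=10M/\rho$ and $D=\binom{n+k}{k}$. Fix points $z_1,\dots,z_D$ in the unit ball at which interpolation by polynomials of degree at most $k$ is uniquely solvable.

**Lemma 1 (Extrapolation from a Shifted Design).** *Given $c\in\mathbb R^n$, $h\in(0,1]$ and a unit vector $v$, define the design points $p_l=c+\Lambda hv+hz_l$. Let $\psi(u)\in\mathbb R^D$ be the vector of their Lagrange polynomials, and let $\Pi(u)=\sum_l\psi_l(u)f(p_l)$. There is a constant $C_0$ such that, on $B(c,2\Lambda h)$ and for $0\le j\le k$,*

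$$
\|\nabla^j\psi\|\le C_0h^{-j},\qquad \|\nabla^j(\Pi-f)\|\le C_0\,\omega\,h^{k-j}.
\tag{2}
$$

*Here $\omega\le1$ is the largest oscillation on this ball of the $k$-th derivative of a component of $f$, divided by $2M$.*

*Proof.* The first bound follows by scaling. Let $e$ be $f$ minus its Taylor polynomial of degree $k$ at $c$. Then $\|\nabla^je\|\le C\omega h^{k-j}$ on the ball, which contains the design points. Interpolation reproduces the Taylor polynomial, so $\Pi-f=\sum_l\psi_l\,e(p_l)-e$. ∎

The next lemma is the algebra behind the classical comparison of linear normal experiments (Hansen and Torgersen, 1974).

**Lemma 2 (Splitting Off One Measurement).** *Let $X\in\mathbb R^{q\times D}$ with $q>D$, and suppose that $X^TX\succeq\psi\psi^T$. Then there is a unit vector $o$ with $X^To=\psi$. If $[\,o\ \ O\,]$ is orthogonal, then $O^TX$ has Gram matrix $X^TX-\psi\psi^T$.*

*Proof.* The hypothesis makes $\psi$ orthogonal to $\ker X$, so $\psi=X^TXw$ for some $w$. For $o_0=Xw$ we have $\|o_0\|^4=(\psi^Tw)^2\le\|Xw\|^2=\|o_0\|^2$, and hence $\|o_0\|\le1$. The space $\ker X^T$ is nonzero and orthogonal to $o_0$, so adding a suitable element of it gives $o$. The last claim follows from $OO^T=I-oo^T$. ∎

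**Lemma 3 (Square-Summable Shifts).** *Consider two laws of a sequence $(y_t)$ under which $y_t$, given the past, is $\mathcal N(\mu_t,\Sigma)$ and $\mathcal N(\mu_t+\beta_t,\Sigma)$ respectively. Suppose that $\mu_t$ and $\beta_t$ are functions of the past and that $\sum_t\|\beta_t\|^2\le H^2$ always. Then the laws are mutually absolutely continuous and are within total variation $H/(2\underline\sigma)$.*

*Proof.* By the chain rule, both relative entropies are at most $H^2/(2\underline\sigma^2)$ on every finite horizon, and hence on the infinite one. Finiteness gives absolute continuity, and Pinsker's inequality gives the distance. ∎

**Theorem 1 (Self-Normalized Bound).** *Let $\psi_t\in\mathbb R^D$ be predictable, let $w_t$ be adapted and conditionally $\overline\sigma$-sub-Gaussian, and let $V_t=I+\sum_{\tau<t}\psi_\tau\psi_\tau^T$. With probability at least $1-\alpha$, for all $t$,*

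$$
\Big\|\sum_{\tau<t}\psi_\tau w_\tau\Big\|_{V_t^{-1}}^2\le2\overline\sigma^2\ln\frac{\sqrt{\det V_t}}{\alpha},
$$

*where $\|x\|_A^2=x^TAx$.*

*Proof.* See Abbasi-Yadkori, Pál and Szepesvári (2011, Theorem 1). ∎

## 3. Feasibility Guarantees

### 3.1. Approaches to Guaranteeing Feasibility

Three lines of work are closest to ours.

- **Lipschitz certificates.** A feasible point certifies a neighborhood of itself. This idea underlies the filter of Bunin et al. (2013a, 2014), the excitation back-offs of Bunin (2015), and safe Bayesian optimization (Sui et al., 2015). We use it in an initial calibration.
- **Shifting a proposed input.** For unknown linear constraints, Hutchinson, Chen and Alizadeh (2024) move an optimistic action into a set certified by confidence bounds. Our shift of targets near the boundary is a local version of this idea.
- **Extending the objective.** When the feasible set is convex and *known*, an algorithm can be run on a surrogate loss that is evaluated at feasible points (Cutkosky and Orabona, 2018; Fokkema et al., 2024).

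Here the feasible set is unknown and nonconvex, and the aim is to reproduce the law of the data in the sense of Le Cam (1986). We build an extension in the manner of Whitney (1934) while the boundary is being learned.

### 3.2. Locating the Boundary from the Feasible Side

Let $r=\rho/(8M)$, and fix $h_0>0$ so small that

$$
4\Lambda h_0\le r,\qquad C_0(4\Lambda)^k(\Lambda h_0)^{k-1}\le\rho/4.
\tag{3}
$$

**Lemma 4 (Calibration).** *There is a procedure with at most $C\ln(2/\delta)$ experiments that returns at most $C$ points $a$, called anchors, together with unit vectors $v_a$. With probability at least $1-\delta/6$, its experiments and anchors are feasible, every point of $\mathcal F$ is within $h_0$ of an anchor, and*

$$
G(y+sv_a)\le\max\{G(y)-\rho s/2,\ -\rho/4\}
\tag{4}
$$

*whenever $s\ge0$ and $y,\,y+sv_a\in B(a,2r)$.*

*Proof.* See the appendix. ∎

**Definition 1 (Cells).** For $i\ge0$ let $h_i=h_0(4\Lambda)^{-i}$. A *cell of level $i$* is a point $c$ of the grid $(h_i/\sqrt n)\mathbb Z^n$, taken together with its level. Its size is $h_c=h_i$. Its direction $v_c$ is that of the nearest anchor. Its design points, $\psi_c$ and $\Pi_c$ are those of Lemma 1 for $(c,h_c,v_c)$. For $i\ge1$, its *parent* is the nearest cell of level $\lfloor i/k\rfloor$.

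Every point of $\mathbb R^n$ is within $h_i/2$ of a cell of level $i$. Cells are labeled *inner*, *edge* or *outer* as follows.

1. A cell of level 0 is edge if it is within $3h_0$ of an anchor, and outer otherwise.
2. A cell whose parent is inner or outer inherits that label.
3. If a cell $c$ of level $i$ has an edge parent $c'$, perform the *survey* $(c',i)$ unless it has already been done. The survey averages $\lceil Ch_i^{-2}\ln(2/(\delta h_i))\rceil$ measurements at each design point of $c'$. Interpolating the averages gives estimates of the $g_j(c)$, whose maximum is $\hat G(c)$. The cell is outer if $\hat G(c)>3Mh_i$, inner if $\hat G(c)<-4Mh_i$, and edge otherwise.

Surveys are performed only when a label is needed. For the analysis, we draw in advance the noise of all possible calibration and survey experiments, and denote it by $\xi$. This does not change the law of the process. All labels and design points are then functions of $f$ and $\xi$ alone.

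**Lemma 5 (Correctness of the Labels).** *There is an event $\mathcal E$, determined by $\xi$ and of probability at least $1-\delta/3$, on which the conclusions of Lemma 4 hold and every cell $c$, with $h=h_c$, has the following properties.*

1. *If $c$ is outer, then $d(c)>2h$.*
2. *If $c$ is inner, then $G(c)\le-3Mh$.*
3. *If $c$ is not outer, then $G(c)\le4Mh$ and $B(c+\Lambda hv_c,h)\subset\mathcal F$. Moreover, $B(c,2\Lambda h)\subset B(a,r)$ for the nearest anchor $a$.*

*On $\mathcal E$, level $i$ has at most $Ch_i^{-(n-1)}$ edge cells.*

*Proof.* Consider the possible surveys $(c',i)$ with $c'\in B(u_0,R+1)$. There are at most $Ch_i^{-n}$ for each $i$. Choose the constant in step 3 large enough. By (2), Gaussian tails and a union bound, with probability at least $1-\delta/6$ the noise then contributes at most $Mh_i/2$ to every estimate obtained from them. Let $\mathcal E$ be the intersection of this event with that of Lemma 4.

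We use induction on the level. At level 0, property 1 and the bound $G(c)\le4Mh$ follow from the density and feasibility of the anchors.

Let $i\ge1$, and let $h'\ge4\Lambda h$ be the size of the parent. Since $\|c-c'\|\le h'/2$, an inherited label satisfies property 1 or 2. If the parent is edge, it lies in $B(u_0,R+1)$ by property 3. By (2) and (3), its interpolation error at $c$ is at most

$$
C_0h'^k\le C_0(4\Lambda h_0)^{k-1}h\le Mh/2.
$$

Thus $|\hat G(c)-G(c)|\le Mh$. An outer label gives $G(c)>2Mh$ and hence $d(c)>2h$. An inner label gives property 2. An edge label gives

$$
-5Mh\le G(c)\le4Mh.
\tag{5}
$$

Now let $c$ be a non-outer cell. Either it has level 0, or its parent is not outer and so is within $\Lambda h_0$ of $\mathcal F$. In both cases $c$ is within $(\Lambda+2)h_0$ of an anchor, and (3) gives $B(c,2\Lambda h)\subset B(a,r)$. Inequality (4) now yields $G(c+\Lambda hv_c)\le-Mh$. As $G$ is $M$-Lipschitz, property 3 follows.

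It remains to count edge cells. Level 0 has at most $C$. For $i\ge1$, (5) places the ball $B(c,h)$ of each edge cell in one of the sets $B(a,r)\cap\{|G|\le6Mh\}$. Since $6Mh<\rho/4$, (4) shows that a line parallel to $v_a$ meets this set in a set of diameter at most $24Mh/\rho$. The set therefore has volume at most $Ch$. The balls $B(c,h)$ have bounded overlap, which gives the count. ∎

### 3.3. The Twin Plant

At each level, fix a smooth nonnegative partition of unity $\{\chi_c\}$ with $\chi_c$ supported in the open ball $B(c,h_c)$ and $\|\nabla^j\chi_c\|\le Ch_c^{-j}$ for $j\le k$. Let $\mathcal C_i$ be the set of non-outer cells of level $i$. Starting from the constant vector $F_{-1}=\mathbf 1$, define

$$
W_i=\sum_{c\in\mathcal C_i}\chi_c,\qquad F_i=(1-W_i)F_{i-1}+\sum_{c\in\mathcal C_i}\chi_c\Pi_c .
\tag{6}
$$

**Theorem 2 (The Twin Plant).** *On $\mathcal E$, the $F_i$ converge to a function $\tilde f=(\tilde\phi,\tilde g_1,\dots,\tilde g_m)$ with the following properties.*

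1. *$\tilde f$ satisfies A1 with a constant $\tilde M\le C$ in place of $M$.*
2. *$\tilde f$ and $f$ agree on $\mathcal F$, together with their derivatives up to order $k$. Everywhere, $\|\tilde f(x)-f(x)\|\le Cd(x)^k$.*
3. *If $d(x)>h_i/2$, then $\tilde f(x)=F_i(x)$. For $x\notin\mathcal F$, recursion (6) expresses $\tilde f(x)$ as a convex combination of $\mathbf 1$ and at most $C$ values $\Pi_c(x)$, each with $\|x-c\|<h_c\le4\Lambda d(x)$.*
4. *For $x\notin\mathcal F$, $\max_j\tilde g_j(x)\ge\min\{1,\rho d(x)/4\}$.*

*In particular, $\tilde f$ has feasible set $\mathcal F$ and satisfies A2 and A3.*

*Proof.* Lemma 5 gives

$$
W_i=1\ \text{ where } d\le h_i,\qquad W_{i+1}=0\ \text{ where } d\ge h_i/2.
\tag{7}
$$

Hence $F_{i'}=F_i$ on $\{d>h_i/2\}$ for all $i'\ge i$. On the open set $\{d<h_i\}$ we have

$$
F_i-f=\sum_{c\in\mathcal C_i}\chi_c(\Pi_c-f),
$$

$$
F_{i+1}-f=(1-W_{i+1})(F_i-f)+\sum_{c\in\mathcal C_{i+1}}\chi_c(\Pi_c-f).
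$$

By (2) and the Leibniz rule, the $j$-th derivatives of both expressions are bounded there by $C\omega_ih_i^{k-j}$. Here $\omega_i\le1$ is the supremum of $\omega$ over non-outer cells of level at least $i$. Uniform continuity on bounded sets gives $\omega_i\to0$.

For $i'\ge i$, the set $\{d<h_i\}$ is covered by $\{d<h_{i'}\}$ and the open shells $\{h_{l+1}/2<d<h_l\}$, $i\le l<i'$. On shell $l$ we have $F_{i'}=F_{l+1}$. Thus $F_{i'}-f$ has $C^k$ norm at most $C\omega_i$ on $\{d<h_i\}$, while $F_{i'}=F_i$ on $\{d>h_i/2\}$. The sequence is therefore Cauchy in $C^k$.

Taking $i=0$ gives claim 1, because $F_0$ has bounded $C^k$ norm. Letting $i\to\infty$ gives agreement on $\mathcal F$. The bound $Cd(x)^k$ follows from the shell estimate when $d(x)<h_0$, and from boundedness otherwise.

For claim 3, suppose that $h_{i+1}<d(x)\le h_i$. By (7), only levels $i$ and $i+1$ have positive weight at $x$. If $d(x)>h_0$, only level 0 and $\mathbf 1$ can have positive weight.

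Claim 4 is immediate if $\tilde f(x)=\mathbf 1$. Otherwise $x\in B(c,h_c)$ for a non-outer cell, so $0<G(x)\le5Mh_c$. Applying (4) with $s=2G(x)/\rho\le\Lambda h_c$ gives $d(x)\le2G(x)/\rho\le\Lambda h_0$. By (2), (3) and claim 3, every $\Pi_c(x)$ in the combination is within

$$
C_0(4\Lambda d(x))^k\le\rho d(x)/4
$$

of $f(x)$. Choose $j$ with $g_j(x)=G(x)\ge\rho d(x)/2$. The corresponding component of every term in the combination is at least $\min\{1,\rho d(x)/4\}$. ∎

The twin depends on $\xi$ but not on the RTO algorithm. Its value at an infeasible point is a known affine combination of plant values at feasible points.

### 3.4. Basic Implementation

Set

$$
\eta_t=c_1\left(\frac{\delta^2}{t\ln^2(t+1)}\right)^{1/(2k)},\qquad L_t=\ln\frac{3t}{\delta},
$$

where $c_1>0$ is a small constant, fixed after Lemma 6, for which $\eta_1\le h_0$. Let $i_t$ be the first level with $h_{i_t}\le\eta_t$. Then $h_{i_t}>\eta_t/(4\Lambda)$.

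**Initialization.** Run the calibration of Lemma 4.

**At iteration $t$.** Let $c=c_t$ be the cell of level $i_t$ nearest to $x_t$, and write $h=h_c$. Determine its label, labeling its ancestors first. Then apply the corresponding rule.

**Inner rule.** Apply $x_t$ and return the measurement.

**Outer rule.**

1. Label every cell $c'$ of level at most $i_t$ with $\chi_{c'}(x_t)>0$.
2. Use (6) to write $F_{i_t}(x_t)=\lambda\mathbf 1+\sum_l\alpha_lf(p_l)$, summing over the design points of cells with positive weight. If there are none, use the single point $u_0$ with coefficient 0.
3. Take $q=\max\{2,\lceil\sum_l\alpha_l^2\rceil\}$ new measurements at each $p_l$ and give each the weight $\alpha_l/q$. The weight vector has norm at most one. Raise its norm to one by adding opposite amounts to the weights of two measurements at the same point.
4. Return $\lambda\mathbf 1$ plus the weighted sum.

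**Edge rule.** Each edge cell keeps a *store* $(X,Z)$, initially empty. To *deposit* an experiment at $u$ is to append $\psi_c(u)^T$ to $X$ and the measurement, as a row, to $Z$. A *design round* deposits one new experiment at each design point, which adds $I$ to $X^TX$.

1. Let $\psi_\tau=\psi_c(x_\tau)$. With sums over earlier iterations $\tau$ having $c_\tau=c$, and with $y_{\tau,j}$ the returned value of constraint $j$, compute
$$
V=I+\sum\psi_\tau\psi_\tau^T,\qquad \hat\theta_j=V^{-1}\sum\psi_\tau y_{\tau,j},
$$
$$
\kappa_t=C_1\big(\sqrt{L_t}\,\|\psi_t\|_{V^{-1}}+h^k\big),\qquad \overline G_t=\max_j\psi_t^T\hat\theta_j+\kappa_t .
$$
The constant $C_1$ is fixed in the proof of Theorem 3.
2. Apply and deposit the shifted input
$$
u_t=x_t+s_tv_c,\qquad s_t=\min\{\Lambda h,\ 2\max(\overline G_t,0)/\rho\}.
$$
3. Perform one design round if the cell is being used for the first time. Then perform design rounds until $X^TX\succeq\psi_t\psi_t^T$.
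4. Take $o$ and $O$ from Lemma 2. Return $y_t=Z^To$ and replace the store by $(O^TX,O^TZ)$.

The store has more than $D$ rows at step 4, since it receives an initial design round and every iteration adds a row before removing one.

No decision of the supervisor looks at $Z$. In particular, the confidence bound uses only values that have already been returned. This keeps the stored noise independent of the past.

**Lemma 6 (Structure of the Returned Measurements).** *Fix $\xi\in\mathcal E$ and the random seed of the algorithm. Then*

$$
y_t=\tilde f(x_t)+\beta_t+w_t,
$$

*where $\beta_t$ is a function of $y_1,\dots,y_{t-1}$ and, given these, $w_t\sim\mathcal N(0,\Sigma)$. At edge iterations we may also write $y_t=\Pi_{c_t}(x_t)+b_t+w_t$. Always,*

$$
\sum_t\|\beta_t\|^2+\sum_{t\ \mathrm{edge}}\|b_t\|^2\le C\sum_t\eta_t^{2k},
\tag{8}
$$

*with $C$ independent of $c_1$ and $C_1$.*

*Proof.* An inner target is feasible by Lemma 5, so $\beta_t=0$. An outer target has $d(x_t)>h$, so $F_{i_t}(x_t)=\tilde f(x_t)$. Its weight vector has norm one, so $\beta_t=0$ and the noise has covariance $\Sigma$.

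For an edge cell, let $\Theta$ have rows $f(p_l)^T$ and decompose

$$
Z=X\Theta+\Delta+\Omega .
$$

A deposit at $u$ appends $(f(u)-\Pi_c(u))^T$ to $\Delta$ and the noise to $\Omega$. Step 4 multiplies both matrices by $O^T$ and returns

$$
y_t=\Pi_c(x_t)+\Delta^To+\Omega^To .
$$

We claim that, after each iteration, all matrices $X$ and $\Delta$ are functions of the returned values, and that given these values the rows of all matrices $\Omega$ are independent $\mathcal N(0,\Sigma)$. Suppose this holds before iteration $t$. The inputs of that iteration and the matrix $[\,o\ \ O\,]$ are functions of the same values. Deposits add independent rows, and an orthogonal transformation preserves the joint law of the rows. Hence $w_t=\Omega^To$ is $\mathcal N(0,\Sigma)$ and is independent of $O^T\Omega$ and of the other stores. Inner and outer iterations use only new noise. The claim follows by induction.

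Set $b_t=\Delta^To$. Step 4 lowers the squared Frobenius norm of $\Delta$ by exactly $\|b_t\|^2$. Design rounds append zero rows to $\Delta$, and by (2) the deposit of $u_t$ raises its squared norm by at most $C_0^2h^{2k}$. Therefore $\sum\|b_t\|^2\le C_0^2\sum\eta_t^{2k}$.

Finally, $d(x_t)\le2\Lambda h$ at an edge iteration. By (2) and Theorem 2, $\|\beta_t-b_t\|=\|\Pi_c(x_t)-\tilde f(x_t)\|\le Ch^k$. ∎

We now fix $c_1$ so that the right side of (8) is at most $(\underline\sigma\delta/2)^2$.

**Theorem 3 (Feasibility for Every Algorithm).** *Under A1–A4, the supervisor is $\delta$-feasible. More precisely, for each $\xi\in\mathcal E$, with conditional probability at least $1-\delta/3$, all experiments are feasible and every edge iteration satisfies*

$$
G(x_t)\le\overline G_t\le G(x_t)+2\kappa_t .
\tag{9}
$$

*Proof.* Fix an edge cell of size $h$ and a constraint $j$, and let $\theta_j$ list the values of $g_j$ at the design points. By Lemma 6,

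$$
V(\hat\theta_j-\theta_j)=\sum\psi_\tau w_{\tau,j}+\sum\psi_\tau b_{\tau,j}-\theta_j .
$$

In the norm $\|\cdot\|_{V^{-1}}$, the second term is at most $(\sum b_{\tau,j}^2)^{1/2}\le C$ and the third is at most $M\sqrt D$.

Apply Theorem 1 to the first term, with $\psi_\tau=0$ when $c_\tau\ne c$ and with $\alpha=\delta h^{n+1}/C$. Summed over cells and constraints, the failure probabilities are at most $\delta/3$. Both $\ln\det V$ and $\ln(1/h_{i_t})$ are at most $CL_t$, so this term is at most $C\sqrt{L_t}$ whenever the cell is used. The Cauchy-Schwarz inequality and (2) now give (9) for a sufficiently large $C_1$.

Calibration experiments, design points of non-outer cells, inner targets and $u_0$ are all feasible on $\mathcal E$. Only the shifted inputs remain. If $s_t=\Lambda h$, then $u_t\in B(c+\Lambda hv_c,h)\subset\mathcal F$. Otherwise $\rho s_t/2\ge G(x_t)$ by (9), and (4) gives $G(u_t)\le0$. ∎

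## 4. Optimality Guarantees and Their Cost

### 4.1. Existing Guarantees

Convergence results under hard constraints and noise have mostly been obtained one algorithm at a time. Examples are the log-barrier method of Usmanova et al. (2024) and the primal-dual method of Usmanova and Levy (2025). Both need their own analysis because safety restricts their steps. The robust conditions of Bunin et al. (2013b) accept any algorithm, but they alter its iterates and do not claim to retain its rate. The following theorem lets an analysis that ignores safety be reused as it stands.

### 4.2. General Transfer of Guarantees

**Theorem 4 (Feasible-Side Emulation).** *Assume A1–A4, and let $\tilde f$ be the twin on $\mathcal E$ and $f$ otherwise. For every RTO algorithm and every $\xi\in\mathcal E$, the conditional law of the entire supervised record is within total variation $\delta/3$ of $P_{\tilde f}$. Consequently,*

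$$
\mathrm{TV}\big(Q_f,\ \mathbb E_\xi P_{\tilde f}\big)\le\delta .
$$

*Proof.* Fix the seed of the algorithm. The targets are the same functions of the returned values in both runs. Lemmas 6 and 3 bound the distance by $\delta/4$. Average over the seed and use $\mathbb P(\mathcal E^c)\le\delta/3$. ∎

Call a property of the record *intrinsic* if it refers to the plant only through $\mathcal F$ and through the values and derivatives, up to order $k$, of $f$ on $\mathcal F$. Minimizers, KKT points and their Lagrange multipliers are determined by these data. Convergence to them at a given rate is thus intrinsic, as is the coverage of a confidence region for them.

**Corollary 1 (From Soft to Hard Constraints).** *Suppose that an algorithm, when free to violate the constraints, has an intrinsic property with probability at least $p$ on every plant satisfying A1–A4 with $\tilde M$ in place of $M$. Then, on every admissible plant, with probability at least $p-\delta$ its supervised record has the property and all experiments are feasible.*

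*Proof.* By Theorem 2, the hypothesis applies to the twin, and the property is the same for $f$ and $\tilde f$. Subtract $\delta/3$ for each of Lemma 5, Theorem 3 and Theorem 4. ∎

### 4.3. Number of Experiments and Economic Loss

Corollary 1 concerns the targets. We next bound what happens on the plant itself. Define:

- $N_T$, the number of experiments up to the end of iteration $T$;
- $S_T$, the number of these that belong to the calibration and the surveys;
- $J_T$, one plus the number of distinct edge cells among $c_1,\dots,c_T$;
- $\ell(u)=\max\{\phi(u)-\phi(u^\star),0\}$, the loss relative to any reference input $u^\star$.

**Theorem 5 (Cost of Supervision).** *Under A1–A4 and for every algorithm, with probability at least $1-\delta$ the following hold for all $T$:*

$$
S_T\le CL_T\,\eta_T^{-2}\min\{T,\ \eta_T^{-(n-1)/k}\},\qquad J_T\le CL_T\,\eta_T^{-(n-1)},
\tag{10}
$$

$$
N_T\le S_T+CT,
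\tag{11}
$$

$$
N_T\le S_T+T+C\sum_{t\le T}\min\Big\{1,\frac{d(x_t)}{\eta_t}\Big\}+\frac{CL_T\sqrt{J_TT}}{\eta_T},
\tag{12}
$$

$$
\sum_{\text{first }N_T\text{ experiments }u}\ell(u)\le C\sum_{t\le T}\big[\ell(x_t)+d(x_t)\big]+CL_T\sqrt{J_TT}+CS_T .
\tag{13}
$$

*Proof.* Work on the event of Theorem 3.

*Surveys.* A survey for level $i\le i_T$ costs at most $CL_Th_i^{-2}$ experiments. By Lemma 5, the number of such surveys is at most $Ch_{\lfloor i/k\rfloor}^{-(n-1)}\le Ch_i^{-(n-1)/k}$. Every cell labeled at iteration $t$, including ancestors, is within its own size of $x_t$. Hence there are also at most $CT$ surveys per level. Summing the geometric series gives the bound on $S_T$. The bound on $J_T$ follows from Lemma 5 and $i_T\le CL_T$.

*Other experiments.* An outer iteration uses at most $C$ experiments by Theorem 2 and (2). An edge iteration needs at most $2+\|\psi_t\|^2\le C$ design rounds. This proves (11).

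*Shifts.* Within one cell, each use multiplies $\det V$ by $1+\|\psi_t\|_{V^{-1}}^2$. Since $\|\psi_t\|\le C$, the sum of $\|\psi_t\|^2_{V^{-1}}$ over its uses is at most $CL_T$. The Cauchy-Schwarz inequality and $\sum\eta_t^{2k}\le C$ give

$$
\sum_{t\le T,\ t\text{ edge}}\kappa_t\le CL_T\sqrt{J_TT}.
\tag{14}
$$

Moreover, (9) gives $s_t\le C(d(x_t)+\kappa_t)$.

*Design rounds.* If a cell has had $q$ rounds, step 3 tests the positive semidefiniteness of

$$
qI+\sum_{\tau\le t,\ c_\tau=c}\big[\psi_c(u_\tau)\psi_c(u_\tau)^T-\psi_c(x_\tau)\psi_c(x_\tau)^T\big].
$$

By (2), each bracket has norm at most $Cs_\tau/h_c$. The cell therefore has at most $1+C\sum s_\tau/h_c$ rounds in total. Now use $s_\tau/h_c\le\Lambda$, (14), and the fact that $d(x_t)>\eta_t/(4\Lambda)$ at outer iterations. This gives (12).

*Loss.* Each calibration or survey experiment has loss at most $2M$. Every other experiment $u$ of iteration $t$ has $\ell(u)\le\ell(x_t)+M\|u-x_t\|$, and there are at most $C$ of them. The distance $\|u-x_t\|$ is zero under the inner rule and is $s_t$ for a shifted input. It is at most $Ch_c$ in a design round. Under the outer rule it is at most $Cd(x_t)$, by Theorem 2 and because $u_0$ is used only when $d(x_t)>h_0$. Summing with (14) and the count of rounds gives (13). ∎

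Define the exponent

$$
\nu=\frac1k+\min\Big\{1,\frac{n-1}{2k^2}\Big\}.
$$

Note that $\nu-1$ has the sign of $n-1-2k(k-1)$.

**Corollary 2 (Asymptotic Overhead).** *The following hold on the event of Theorem 5.*

1. *For every algorithm, $N_T\le CT+\tilde O(T^\nu)$. Thus $N_T=O(T)$ if $n-1<2k(k-1)$.*
2. *If $\|x_t-x_\infty\|=\tilde O(t^{-1/(2k)})$ for some $x_\infty$, then $N_T=O(T)$ in every dimension, and the last two terms of (13) are $\tilde O(\sqrt T)$.*
3. *Suppose that $d(x_t)=O(t^{-a})$ with $a>1/(2k)$, and that either the hypothesis of claim 2 holds or $2k>n+1$. Then $N_T=(1+o(1))T$.*

*In claims 2 and 3, the hidden constants may depend on those in the hypotheses.*

*Proof.* Claim 1 follows from (10) and (11). In claim 2, all labeled cells of level $i$ lie within $h_i$ times a power of $\ln T$ of $x_\infty$. Each level thus has $\tilde O(1)$ labeled cells, so $J_T=\tilde O(1)$ and $S_T=\tilde O(T^{1/k})$. For claim 3, every term of (12) other than $T$ is $o(T)$. ∎

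### 4.4. Illustrative Example

Let $n-1<2k(k-1)$, and take a response-surface algorithm that ignores safety. It measures on a grid of $T$ points in a cube containing $B(u_0,R)$ and fits local polynomials. On $C^k$ plants, its estimates $\hat\phi,\hat g_j$ have uniform error at most $\epsilon_T=C(\ln T/T)^{k/(2k+n)}$ with probability tending to one (Stone, 1982). It then recommends a minimizer of $\hat\phi$ subject to $\hat g_j\le-\epsilon_T$ for all $j$.

On that event, the recommendation is feasible. By A3, for large $T$ some point with $G\le-2\epsilon_T$ lies within $C\epsilon_T$ of a global minimizer, so the optimality gap is $O(\epsilon_T)$.

This conclusion is intrinsic. Corollaries 1 and 2 therefore deliver it from $O(T)$ *feasible* experiments, with probability at least $1-\delta-o(1)$. The rate is the minimax rate for noisy global optimization without unknown constraints (Paquier et al., 2026).

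## 5. Necessity of the Conditions

The lower bounds in this section take $\Sigma=I$, $\rho\le1/2$, $R\ge1$, and $M$ larger than a constant depending on $n$ and $k$. This ensures that the admissible class contains the examples used.

### 5.1. When the Twin Can Be Replaced by the True Plant

Some guarantees rely on structure that the twin need not share, such as convexity or an exact parametric model outside $\mathcal F$. For these we must compare $Q_f$ with $P_f$ itself.

**Theorem 6 (Sharp Threshold on the Violations).** *Under A1–A4, the supervisor of Section 3.4 satisfies, for every algorithm and every $H\ge0$,*

$$
\mathrm{TV}(Q_f,P_f)\le\delta+CH+P_f\Big(\sum_td(x_t)^{2k}>H^2\Big).
\tag{15}
$$

*Now let $\bar d_t\in(0,1]$ and $H^2=\sum_t\bar d_t^{2k}$. Consider the plants and algorithms for which $d(x_t)\le\bar d_t$ for all $t$, $P_f$-almost surely.*

1. *If $H<\infty$, every event of $P_f$-probability one has probability at least $1-\delta$ under this supervisor.*
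2. *For every $\delta$-feasible supervisor, some such pair has $\mathrm{TV}(Q_f,P_f)\ge\min\{1,H\}/C-\delta/2$.*
3. *If $H=\infty$, then for every $\delta$-feasible supervisor some such pair has an event with $P_f$-probability one and $Q_f$-probability at most $\delta$.*

*Claims 2 and 3 hold however many experiments the supervisor performs.*

*Proof.* See the appendix. ∎

The dichotomy is of the type found by Kakutani (1948) for product measures. For $C^2$ plants, violations of order $t^{-a}$ can be tolerated exactly when $a>1/4$.

### 5.2. When a Constant Number of Experiments per Iteration Suffices

The second obstruction is present even if all targets are feasible, because the supervisor has to verify that they are.

**Theorem 7 (Sharp Threshold on the Dimension).** *Let $n-1>2k(k-1)$, and let $T$ be sufficiently large. Suppose that a $0.01$-feasible supervisor has the following two properties for every admissible plant and every fixed list of $T$ targets in its feasible set:*

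- *the supervised record of these $T$ iterations is within total variation $0.01$ of the unsupervised one;*
- *with probability at least $0.99$, it is completed within $N$ experiments.*

*Then $N\ge T^{(1+\nu)/2}/C$, and the exponent $(1+\nu)/2$ exceeds one.*

*Proof.* See the appendix. ∎

*Remarks*

- Every twin agrees with the plant at feasible targets. Theorem 7 therefore applies to every $0.01$-feasible supervisor that satisfies the conclusion of Theorem 4 with $\delta=0.01$.
- For $C^2$ plants, a constant overhead for all algorithms is possible with up to 4 inputs and impossible with 6 or more. For $C^3$ plants the corresponding numbers are 12 and 14.
- At $n-1=2k(k-1)$, Corollary 2 gives a polylogarithmic overhead. Above this value, the best exponent lies between $(1+\nu)/2$ and $\nu$. We have not determined it.

## 6. Conclusions

Under A1–A4, the design of an RTO algorithm can be separated from the enforcement of hard constraints. One supervisor, working from noisy function values, keeps all experiments feasible and presents each algorithm with the same optimization problem and the same noise law, up to a total error $\delta$. For algorithms that converge fast enough, it asymptotically uses one experiment per iteration. This answers, for the feasibility requirement and in this setting, the two questions raised by Bunin et al. (2013a).

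The result is theoretical. The calibration covers the feasible set with a grid, so the constants are at least exponential in $n$. The derivative bound $M$ and the constant $\rho$ must be known, and the recombination of measurements relies on Gaussian noise. Relaxing these requirements, and closing the gap in the exponent above the dimension threshold, remain open.

## References

Abbasi-Yadkori, Y., Pál, D., & Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems*, 24.

Bunin, G. A. (2015). Constraint back-offs for safe, sufficient excitation: a general theory with application to experimental optimization. arXiv:1503.08239.

Bunin, G. A., François, G., & Bonvin, D. (2013a). Sufficient conditions for feasibility and optimality of real-time optimization schemes – I. Theoretical foundations. arXiv:1308.2620.

Bunin, G. A., François, G., & Bonvin, D. (2013b). Sufficient conditions for feasibility and optimality of real-time optimization schemes – II. Implementation issues. arXiv:1308.2625.

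Bunin, G. A., François, G., & Bonvin, D. (2014). Feasible-side global convergence in experimental optimization. arXiv:1406.4063.

Cutkosky, A., & Orabona, F. (2018). Black-box reductions for parameter-free online learning in Banach spaces. *Conference on Learning Theory*.

Fokkema, H., van der Hoeven, D., Lattimore, T., & Mayo, J. J. (2024). Online Newton method for bandit convex optimisation. *Conference on Learning Theory*.

Hansen, O. H., & Torgersen, E. N. (1974). Comparison of linear normal experiments. *Annals of Statistics*, 2.

Hutchinson, S., Chen, T., & Alizadeh, M. (2024). Optimistic safety for online convex optimization with unknown linear constraints. arXiv:2403.05786.

Kakutani, S. (1948). On equivalence of infinite product measures. *Annals of Mathematics*, 49.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Paquier, T., Tsybakov, A. B., Portier, F., & Kalan, M. M. (2026). Minimax optimality for sequential gradient-free minimization of smooth functions and their derivatives. arXiv:2609.18678.

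Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10.

Sui, Y., Gotovos, A., Burdick, J., & Krause, A. (2015). Safe exploration for optimization with Gaussian processes. *International Conference on Machine Learning*.

Usmanova, I., As, Y., Kamgarpour, M., & Krause, A. (2024). Log barriers for safe black-box optimization with application to safe reinforcement learning. *Journal of Machine Learning Research*, 25.

Usmanova, I., & Levy, K. Y. (2025). Safe primal-dual optimization with a single smooth constraint. arXiv:2505.09349.

Whitney, H. (1934). Analytic extensions of differentiable functions defined in closed sets. *Transactions of the American Mathematical Society*, 36.

## Appendix

### Proof of Lemma 4

Let $\varepsilon=\rho h_0/(48\sqrt nM)$, and consider the points of $u_0+(\varepsilon/\sqrt n)\mathbb Z^n$ in $B(u_0,R)$. To *visit* such a point $a$ is to average $\lceil C\ln(2/\delta)\rceil$ measurements at $a$ and at each $a+\varepsilon e_i$, where the $e_i$ are the coordinate vectors.

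With probability at least $1-\delta/6$, all possible averages are accurate to $M\varepsilon^2$ in every component. Work on this event. The forward-difference gradients $\widehat{\nabla g}_j(a)$ then have error at most $3\sqrt nM\varepsilon\le\rho/8$.

Visit $u_0$ first. Whenever the estimate of $G(a)$ is at most $-4M\varepsilon$, visit all unvisited grid points within $2\varepsilon$ of $a$. The anchors are the visited points.

*Feasibility.* A point that triggers new visits has $G\le-3M\varepsilon$. Every visited point therefore has $G\le-M\varepsilon$, and all experiments are feasible.

*Density.* By A3, continuity and a partition of unity, there is a continuous field $v$ on $\mathcal F$ with $\|v\|\le1$ such that $\nabla g_j(u)^Tv(u)\le-\rho/2$ whenever $g_j(u)\ge-\rho/2$.

Let $s=h_0/2$. For those $j$, Taylor's formula gives $g_j(u+sv(u))\le-\rho s/2+Ms^2/2$. For the other $j$, the value is at most $-\rho/2+Ms$. In both cases,

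$$
G(u+sv(u))\le-\rho s/4\le-6M\varepsilon .
$$

The image of $\mathcal F$ under $u\mapsto u+sv(u)$, together with the segment from $u_0$ to $u_0+sv(u_0)$, is thus a connected subset of $\{G\le-6M\varepsilon\}$. Each of its points is joined to $u_0$ by a chain in this set with steps at most $\varepsilon$.

The grid points nearest to the members of the chain have $G\le-5M\varepsilon$, and consecutive ones are within $2\varepsilon$. By induction they are all visited. Every point of $\mathcal F$ is therefore within $s+\varepsilon/2\le h_0$ of an anchor.

*Directions.* Choose a unit vector $v_a$ with $\widehat{\nabla g}_j(a)^Tv_a\le-7\rho/8$ for every $j$ whose estimated value is at least $-3\rho/4$. It exists by A3. Off the accuracy event, choose $v_a$ arbitrarily if none exists.

For these $j$, we have $\nabla g_j^Tv_a\le-3\rho/4+2Mr=-\rho/2$ throughout $B(a,2r)$. The other constraints have $g_j(a)\le-\rho/2$, and hence $g_j\le-\rho/4$ on that ball. This proves (4). ∎

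### Proof of Theorem 6

*Upper bounds.* Fix a twin. Let $P'$ be the law of the record when the mean of $y_t$ is $\tilde f(x_t)$ if $\sum_{\tau\le t}d(x_\tau)^{2k}\le H^2$, and is $f(x_t)$ otherwise. By Theorem 2 and Lemma 3, $P'$ is equivalent to $P_f$ and $\mathrm{TV}(P',P_f)\le CH$.

The laws $P'$ and $P_{\tilde f}$ coincide on the event $A=\{\sum_td(x_t)^{2k}\le H^2\}$. Hence

$$
\mathrm{TV}(P',P_{\tilde f})\le P'(A^c)\le P_f(A^c)+CH .
$$

Theorem 4 now gives (15). In claim 1 we have $P_f(A)=1$, so $P'(A)=1$ and $P_{\tilde f}=P'$. Every twin therefore has the same null events as the plant, and Theorem 4 gives the claim.

*A base plant.* Take $u_0=0$ and $g_1(u)=\zeta(\|u\|^2-1)$, where $\zeta$ is smooth and nondecreasing, $\zeta(s)=s$ for $s\le1$, and $\zeta$ is constant for $s\ge2$. Let all other constraints equal $-1$. Then $\mathcal F$ is the unit ball. Fix also a smooth even function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1/2,1/2]$ and is supported in $(-1,1)$.

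*Lower bounds.* Let the algorithm propose $x_t=(1+\bar d_t)e_1$. For $0<\varepsilon<1$, define

$$
q_\varepsilon(s)=s^k\chi(s/2)\big(1-\chi(s/\varepsilon)\big)\quad(s>0),\qquad q_\varepsilon(s)=0\quad(s\le0).
$$

These functions are smooth and nonnegative, and their $C^k$ norms are bounded uniformly in $\varepsilon$. Since $q_\varepsilon(s)=s^k$ on $[\varepsilon,1]$, we have $\sum_tq_\varepsilon(\bar d_t)^2\to H^2$ as $\varepsilon\to0$.

For claim 2, compare the costs $0$ and $q_\varepsilon(u_1-1)$. For small $\varepsilon$, their unsupervised records are Gaussian sequences whose means differ by at least $\min\{1,H\}/2$ in $\ell_2$. Their laws are thus at distance at least $\min\{1,H\}/C$.

The two plants agree on $\mathcal F$. With common noise and seeds, their supervised runs coincide unless an infeasible experiment occurs, so the supervised laws are within $\delta$. The triangle inequality gives claim 2.

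For claim 3, choose $\varepsilon_l$ with $\sum_tq_{\varepsilon_l}(\bar d_t)^2\ge8^l$, and let $q=\sum_{l\ge1}2^{-l}q_{\varepsilon_l}$. Then $q$ is $C^k$ with the same norm bound, and $\sum_tq(\bar d_t)^2=\infty$. Consider the costs $\lambda q(u_1-1)$ for $\lambda\in[0,1]$.

Let $A_\lambda$ be the event that the least-squares estimate of $\lambda$ from the record converges to $\lambda$. By the strong law for independent Gaussian variables, $A_\lambda$ has unsupervised probability one on plant $\lambda$.

With common noise and seeds, the supervised runs on all these plants coincide on the event that every experiment is feasible. That event has probability at least $1-\delta$. The uncountably many events $A_\lambda$ are disjoint, so one of them meets it with probability zero. On the corresponding plant, $Q_f(A_\lambda)\le\delta$. ∎

### Proof of Theorem 7

Start from the base plant above. Define $b$ by $Tb^{2k}=7200$, and set $w=b^{1/k}$. Choose

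$$
J=\min\{T,\lfloor w^{-(n-1)}/C\rfloor\}
$$

points $a_1,\dots,a_J$ on the unit sphere at mutual distance at least $2w$. Then $Jb^{-2}\ge T^\nu/C$. The list of targets contains each $a_i$ exactly $\lfloor T/J\rfloor$ times and is completed with copies of $u_0$.

For $\theta\in\{\pm1\}^J$ and $I\subset\{1,\dots,J\}$, set

$$
\phi_\theta(u)=b^k\sum_i\theta_i\,\chi\Big(\frac{\|u-a_i\|}{b}\Big),\qquad g_I(u)=g_1(u)+4b\sum_{i\in I}\chi\Big(\frac{\|u-a_i\|}{w}\Big).
$$

Their $C^k$ norms are bounded independently of $T$. The gradient of $g_I-g_1$ is $O(b/w)$, which tends to zero. For large $T$, the feasible set is therefore star-shaped and A3 holds with the inward radial direction. All these plants are admissible.

If $I=\varnothing$, all targets are feasible. If $i\in I$, the ball $B(a_i,b)$ is infeasible, because $g_1\ge-2b$ there and $b\le w/2$.

Stop the supervisor after $N$ experiments, adding experiments at $u_0$ if it finishes earlier. Let $\mathcal D$ consist of its seed and these measurements. Call $i$ *visited* if some experiment lies in $B(a_i,b)$. Let $\mathbb P_0$ be the law of $(\theta,\mathcal D)$ when $\theta$ is uniform and $I=\varnothing$. Put $K=1+8Nb^2$.

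*Step 1: feasibility allows only $CK$ visited indices.* Let $\mathbb P_1$ be the corresponding law when each index belongs to $I$ independently with probability $q=10^{-4}/K$. Let $\mathcal L_i$ be the likelihood ratio of $I=\{i\}$ against $I=\varnothing$. The perturbations have disjoint supports, so

$$
\frac{d\mathbb P_1}{d\mathbb P_0}=\prod_i(1-q+q\mathcal L_i),\qquad \mathbb E_0\mathcal L_i=1,\qquad \sum_i\mathbb E_0[-\ln\mathcal L_i]\le8Nb^2\le K .
$$

Concavity gives $\ln(1-q+q\mathcal L_i)\ge q\ln\mathcal L_i$. The relative entropy of $\mathbb P_0$ with respect to $\mathbb P_1$ is thus at most $qK$, and $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le0.01$.

Call $i$ *cleared* if $\mathcal L_i<1/2$. The function $x-1-\ln x$ is nonnegative and exceeds $1/6$ for $x<1/2$. The expected number of cleared indices under $\mathbb P_0$ is therefore at most $6K$. With probability at least $0.99$, there are at most $600K$.

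Under $\mathbb P_1$ and given $(\theta,\mathcal D)$, the events $\{i\in I\}$ are independent. Each uncleared index has conditional probability

$$
\frac{q\mathcal L_i}{1-q+q\mathcal L_i}\ge\frac q2 .
$$

If at least $2/q$ uncleared indices are visited, the conditional probability of an infeasible experiment is at least $1-e^{-1}>1/2$. Since the supervisor is $0.01$-feasible, this situation has $\mathbb P_1$-probability at most $0.02$, and hence $\mathbb P_0$-probability at most $0.03$.

Thus, with $\mathbb P_0$-probability at least $0.96$, at most $600K+2/q\le CK$ indices are visited.

*Step 2: the returned data are weakly correlated with $\theta$.* Let $\hat\theta_i$ be the sign of the average cost value returned for the target $a_i$. Set all $\hat\theta_i=0$ if the record is incomplete. Define $U=\sum_i\theta_i\hat\theta_i$.

Each experiment involves at most one $\theta_i$. Under $\mathbb P_0$ and given $\mathcal D$, the $\theta_i$ are therefore independent. Their conditional means $\mu_i$ vanish at unvisited indices.

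The mutual information between $\theta$ and $\mathcal D$ is at most $Nb^{2k}/2$, by comparison with the plant of zero cost. Pinsker's inequality, applied to each coordinate, gives $\mathbb E_0\sum_i\mu_i^2\le Nb^{2k}$. Hence $\sum_i\mu_i^2\le100Nb^{2k}$ with probability at least $0.99$.

Given $\mathcal D$, the variable $U$ has mean at most $\sum_i|\mu_i|$ and variance at most $J$. Step 1 and the Cauchy-Schwarz and Chebyshev inequalities show that, with $\mathbb P_0$-probability at least $0.94$,

$$
U\le C\sqrt{KNb^{2k}}+10\sqrt J .
\tag{16}
$$

*Step 3: genuine data are strongly correlated with $\theta$.* In an unsupervised run, the variables $\theta_i\hat\theta_i$ are independent with mean $2\Phi(x)-1$. Here $\Phi$ is the standard normal distribution function and $x=b^k\sqrt{\lfloor T/J\rfloor}$.

For large $T$ we have $60/\sqrt J\le x\le1$, so $2\Phi(x)-1\ge x/2\ge30/\sqrt J$. Chebyshev's inequality gives $U\ge20\sqrt J$ with probability at least $0.99$. By the two hypotheses of the theorem, the same event has $\mathbb P_0$-probability at least $0.97$.

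This event and (16) therefore occur together with positive probability, which forces

$$
(1+8Nb^2)\,N\ge JT/C .
$$

Hence $N\ge\min\{JT,\sqrt{JT}/b\}/C$. For large $T$, $JT\ge b^{-2}$, so the minimum is the second term. It follows that

$$
N\ge\frac{\sqrt{T\cdot Jb^{-2}}}{C}\ge\frac{T^{(1+\nu)/2}}{C}.\qquad\blacksquare
$$
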